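# GAUSSIAN APPROXIMATIONS IN CALENDAR TIME FOR SURVIVAL TRIALS WITH ARBITRARY FIXED ENTRY AND CENSORING

Claude

*Autonomous unpublished manuscript*

Consider $n$ independent lifetimes from a proportional hazards model with a continuous baseline distribution and a bounded real covariate. Entry times, censoring times and covariate values are fixed but otherwise arbitrary. We couple the Cox score at the true parameter, and hence the null log-rank statistic, with a Wiener process on a deterministic information scale. The error is $O(\log^7 n)$, uniformly in calendar time and over all such designs. For a homogeneous sample, the Nelson–Aalen and Kaplan–Meier estimators are approximated jointly in age and calendar time wherever at least $C\log n$ subjects are at risk. On the scale of *observed* information the error for the score remains polylogarithmic if deaths cannot accumulate without information accumulating, as in a two-arm trial randomized by a fair coin under the null hypothesis. Without such a condition, the best error on that scale is $n^{1/4}$, up to a logarithmic factor.

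## 1. Main results

Let subject $i$, $1\le i\le n$, $n\ge3$, enter a study at calendar time $e_i\ge0$ with a covariate $z_i\in[-1,1]$, and be censored at age $c_i\in[0,\infty]$. Age means time since entry. These $3n$ numbers form the *design*. The lifetimes $X_1,\dots,X_n$ are independent, with

$$P\{X_i>x\}=e^{-r_i\Lambda(x)},\qquad r_i=e^{\beta z_i},\qquad |\beta|\le b,$$

where $\Lambda=-\log(1-F)$ for a continuous distribution function $F$ with $F(0)=0$. For a random design, our results apply conditionally whenever the model holds given the design.

For an age $s$ and a calendar time $t$, put

$$N_i(s)=\mathbf 1\{X_i\le s\wedge c_i\},\quad Y_i(s)=\mathbf 1\{X_i\wedge c_i\ge s\},\quad y_i=EY_i,\quad J_i(t,s)=\mathbf 1\{e_i+s\le t\}.$$

Let $R(t,s)=\sum_iJ_ir_iY_i$ and $\rho(t,s)=\sum_iJ_ir_iy_i$. Write $\bar Z(t,s)$ and $V(t,s)$ for the mean and variance of the $z_i$ under the weights $J_ir_iY_i/R$. Write $\mu(t,s)$ and $\sigma^2(t,s)$ for those under the weights $J_ir_iy_i/\rho$. Empty averages are zero. The partial likelihood score and the observed information are

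$$U(t,x)=\sum_i\int_0^xJ_i(z_i-\bar Z)\,dN_i,\qquad U(t)=U(t,\infty),\qquad I(t)=\sum_i\int_0^\infty J_iV\,dN_i .$$

If $\beta=0$ and $z_i\in\{0,1\}$, then $U(t)$ is the log-rank statistic at time $t$ and $I(t)$ is its usual variance estimate. The deterministic information and the expected number of observed deaths are

$$v(t)=\int_0^\infty\sigma^2(t,s)\rho(t,s)\,d\Lambda(s),\qquad D(t)=\int_0^\infty\rho(t,s)\,d\Lambda(s).$$

For independent standard Wiener processes $B_1,\dots,B_n$, set $\mathbb M_i(s)=B_i(EN_i(s))$ and

$$\mathbb U(t,x)=\sum_i\int_0^xJ_i(z_i-\mu)\,d\mathbb M_i,\qquad \mathbb A(t,x)=\sum_i\int_0^x\frac{J_i}{\rho}\,d\mathbb M_i .$$

We take $\mathbb U$ continuous, and $\mathbb A$ continuous on each set $\{\rho\ge h\}$, $h>0$. Wiener processes vanish at negative times.

Throughout, $L=\log n$. A statement holds *with high probability* (w.h.p.) if, for any prescribed $a>0$, its constants and couplings can be chosen so that it fails with probability at most $n^{-a}$. **Constants $C$ depend on $a$ and $b$ only**, and not on $n$, $F$ or the design. Polynomially many statements of this kind may be intersected. Probability spaces are enlarged as needed.

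Csörgő (1996) asked what Gaussian approximation survives when nothing is assumed about the censoring distribution. For one identically distributed sample he obtained errors of order $(\log n)/k$ for the cumulative hazard, as long as $k$ subjects remain at risk. He obtained $(\log^2n)/k$ for a Wiener sheet that follows the sample as it grows. His proofs use the construction of Komlós, Major and Tusnády (1975), and his sample grows by one completed observation at a time.

We ask the same question for data as they accumulate in a trial, where every interim analysis revises the earlier risk sets. Sequential monitoring rests on treating $U(t)$ as a Wiener process in information time. This principle was developed by Tsiatis (1982), Sellke and Siegmund (1983), Slud (1984), Gu and Lai (1991) and Bilias, Gu and Ying (1997). Luo, Xu and Ying (2011) treat response-dependent allocation. These papers prove limit theorems under identical distribution or stability conditions. We know of no earlier approximation in calendar time that has a polylogarithmic error, or that is uniform over designs.

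The method of Sellke and Siegmund is to approximate $U$ by a martingale for the history of the trial, and for general designs there is no such martingale. For example, if all controls finish before the first treated subject enters, half of the final variance may be determined while $U$ is still zero.

**THEOREM 1.** *For every design, $B_1,\dots,B_n$ and a standard Wiener process $W$ can be constructed so that w.h.p.*

$$\sup_{t,x}|U(t,x)-\mathbb U(t,x)|\le CL^7,\qquad \sup_t|U(t)-W(v(t))|\le CL^7, \tag{1.1}$$

*and, for all $t$,*

$$|I(t)-v(t)|\le C\big(L\sqrt{v(t)}+L^7\big),\qquad |U(t)-W(I(t))|\le C\big(L\,v(t)^{1/4}+L^7\big). \tag{1.2}$$

When $\beta=0$, $R(t,x)$ is the number at risk. Let $\hat\Lambda(t,\cdot)$ and $\hat F(t,\cdot)$ be the Nelson–Aalen and Kaplan–Meier estimators computed at time $t$.

**THEOREM 2.** *If $\beta=0$, then in the same construction, w.h.p.,*

$$\big|\hat\Lambda(t,x)-\Lambda(x)-\mathbb A(t,x)\big|+\Big|\log\frac{1-F(x)}{1-\hat F(t,x)}-\mathbb A(t,x)\Big|\le\frac{CL^7}{R(t,x)}$$

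*simultaneously for all $(t,x)$ with $R(t,x)\ge CL$.*

Thus Csörgő's order $1/k$ persists for every pattern of entry and censoring, at the price of a higher power of the logarithm.

A statistician sees $I$ rather than $v$. The fourth root in (1.2) is the cost of substituting one clock for the other. It can often be removed by choosing a different Wiener process. Let $\kappa$ be the least number, not smaller than 1, such that

$$D(t')-D(t)\le\kappa\,[1+v(t')-v(t)]\qquad\text{for all }t<t'. \tag{1.3}$$

**THEOREM 3.** *For every design there is a standard Wiener process $W^*$ such that w.h.p.*

$$\sup_t|U(t)-W^*(I(t))|\le C\,(L^7+\kappa L^4).$$

Some dependence on the design is unavoidable here, and the exponent $1/4$ in (1.2) is sharp.

**CLAIM.** *For $n$ divisible by 4 there are designs with $\beta=0$, no censoring and $z_i\in\{-1,0,1\}$ such that, for any couplings with standard Wiener processes $W_n$,*

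$$\lim_{\delta\downarrow0}\limsup_{n\to\infty}P\Big\{\sup_t|U(t)-W_n(I(t))|\le\delta n^{1/4}\Big\}=0 .$$

Section 2 gives statistical consequences. Section 3 states the propositions behind the theorems, including one on clocks that anticipate the Wiener process they drive. Proofs and remarks follow.

## 2. Some applications

**2.1. Randomized trials.** Let $\beta=0$, let the $e_i$ and $c_i$ be arbitrary, and let the $z_i\in\{0,1\}$ be fair coin tosses independent of the lifetimes. Then w.h.p. the log-rank statistic satisfies

$$\sup_t|U(t)-W^*(I(t))|\le CL^7. \tag{2.1}$$

To see this, note that there are at most $(n+1)^2$ sets of the form $\{i:e_i\le u,\ c_i\ge s\}$. By Hoeffding's inequality, w.h.p. each of them with at least $CL$ members has a covariate mean $\bar z\in[1/4,3/4]$. When a subject joins such a set of size $k$, the centered sum of squares grows by $k(z-\bar z)^2/(k+1)\ge1/32$. Hence increments between two calendar times satisfy

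$$\Delta\rho\le32\,\Delta(\sigma^2\rho)+CL\,[1-F(s)].$$

Integration against $d\Lambda$ gives $\kappa\le CL$. Now apply Theorem 3 for each allocation.

The bound also covers interim analyses scheduled by observed information. W.h.p. the jumps of $I$ are at most $CL^7$, by Proposition 3 below. So, at the first time $I$ reaches a level $m$, the statistic is within $CL^7$ of $W^*(m)$, simultaneously for all levels reached.

**2.2. The size of a sequential test.** Continuous monitoring needs no condition on $\kappa$. Let $g$ be positive and Lipschitz on $[0,1]$, and let $1\le m\le v(\infty)/2$. Reject if $|U(t)|\ge\sqrt m\,g(I(t)/m)$ for some $t<\tau=\inf\{t:I(t)>m\}$. Then, for every design,

$$\Big|P\{\text{reject}\}-P\{|W(u)|\ge g(u)\text{ for some }u\le1\}\Big|\le C_g\frac{L^8}{\sqrt m}, \tag{2.2}$$

where $C_g$ depends only on $g$ and $b$.

For the proof, take $a=1$ and extend $g$ as a constant beyond 1. We may assume that $\delta=CL^7/\sqrt m$ is small. By Theorem 1, w.h.p. the rejection event lies between the two events

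$$\big\{|W(mu)|/\sqrt m\ge g(u)\pm C_g\delta\ \text{ for some }u\le1\mp2\delta\big\}.$$

Brownian scaling restores the horizon 1 at the cost of enlarging $C_g$. By symmetry, it remains to bound the probability that $\sup_{u\le1}(W-g)$ lies within $C_g\delta$ of zero. Take $u_0=1/(C_gL)$. Except with probability $1/n$, the supremum over $[0,u_0]$ is below $-\frac12\min g$. The supremum over $[u_0,1]$ is $W(u_0)$ plus an independent variable, so its density is at most $u_0^{-1/2}$. This proves (2.2).

**2.3. Estimation.** Let $\hat\beta(t)$ maximize the partial likelihood at time $t$. For every design, w.h.p.,

$$\big|v(t)[\hat\beta(t)-\beta]-W(v(t))\big|\le CL^7\qquad\text{for all }t\text{ with }v(t)\ge CL^7. \tag{2.3}$$

Indeed, a third central moment of the covariate is at most twice its variance in absolute value. Moving the parameter by $h$ therefore changes the information by a factor between $e^{-2|h|}$ and $e^{2|h|}$. It follows that, when $I>0$ and $|U|\le I/4$, the score has a unique root, with

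$$|\hat\beta-\beta|\le2|U|/I,\qquad |I(\hat\beta-\beta)-U|\le CU^2/I .$$

By Theorem 1, both $|U|$ and $|I-v|$ are w.h.p. at most $C(L\sqrt v+L^7)$, and (2.3) follows.

## 3. Basic propositions

The first proposition is a general tool. Its proof follows the transport form of Stein's method in Ledoux, Nourdin and Peccati (2015) and Bonis (2020). Euclidean error bounds for bounded summands are in Eldan, Mikulincer and Zhai (2020). We need a bound in each direction, to be combined with a dyadic factorization as in discrepancy theory [Banaszczyk (1998); Matoušek, Nikolov and Talwar (2020)].

**PROPOSITION 1.** *Let $S$ be a sum of $n$ independent centered vectors in $\mathbb R^d$, each of Euclidean norm at most 1, and let $p\ge2$. There is a centered Gaussian vector $S'$ with the covariance of $S$ such that*

$$\|\langle\theta,S-S'\rangle\|_p\le Cp\,L^{3/2}|\theta|\qquad\text{for all }\theta\in\mathbb R^d,$$

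*with an absolute constant $C$.*

The next proposition is the key to Theorem 3. For renewal-type clocks it is known that changing the Wiener process avoids the fourth-root loss [Merlevède and Rio (2015); Li and Wu (2026)]. Our clock may be correlated with the entire future of the process.

**PROPOSITION 2.** *Let $G_0=0,G_1,\dots,G_K$, $K\le n$, be centered and jointly Gaussian with a standard Wiener process $W$. Put $\omega_l=W(l)-W(l-1)$. Suppose that, for some $\lambda\ge1$ and all $j,k,l\le K$,*

$$\operatorname{Var}(G_j-G_k)\le\lambda^2|j-k|,\qquad \sum_{j=1}^K|\operatorname{Cov}(G_j-G_{j-1},\omega_l)|\le\lambda .$$

*Then there is a standard Wiener process $W^*$ such that w.h.p.*

$$\max_{j\le K}|W(j)-W^*(j+G_j)|\le C\lambda L^3 .$$

Returning to the trial, let $M_i=N_i-\int r_iY_i\,d\Lambda$. These are independent martingales in age, with the same covariances as the $\mathbb M_i$. Choose $x^*$ with $\Lambda(x^*)=CL$, so large that w.h.p. all $X_i\le x^*$ and that $\sum_iP\{X_i>x^*\}\le1$. For $h>0$ put

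$$A_h(t,x)=\sum_i\int_0^x\frac{hJ_i}{R\vee h}\,dM_i,\qquad \mathbb A_h(t,x)=\sum_i\int_0^x\frac{hJ_i}{\rho\vee h}\,d\mathbb M_i .$$

The Gaussian fluctuation of the information is $\mathbb G(t)=\sum_i\int_0^{x^*}\gamma_i(t,s)\,d\mathbb M_i(s)$, where, for $s\le c_i\wedge x^*$,

$$\gamma_i(t,s)=J_i(t,s)\sigma^2(t,s)-\frac1{y_i(s)}\int_s^{x^*}J_i(t,u)[z_i-\mu(t,u)]^2r_iy_i(u)\,d\Lambda(u). \tag{3.1}$$

Both $\mathbb A_h$ and $\mathbb G$ are taken continuous.

**PROPOSITION 3.** *The $B_i$ can be constructed so that w.h.p. the functions $|U-\mathbb U|$, $|I-v-\mathbb G|$ and $|A_h-\mathbb A_h|$, $h=1,2,4,\ldots\le n$, are everywhere at most $CL^7$.*

**PROPOSITION 4.** *For $t<t'$,*

$$\operatorname{Var}\mathbb G(t)\le CL\,v(t),\qquad \operatorname{Var}[\mathbb G(t')-\mathbb G(t)]\le CL\,[D(t')-D(t)].$$

*Moreover, $u\mapsto\operatorname{Cov}\big(\mathbb G(u),\,\mathbb U(t',\infty)-\mathbb U(t,\infty)\big)$ has total variation at most $CL\,[D(t')-D(t)]$.*

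## 4. Proofs

Couplings with a common marginal are joined by the usual gluing lemma. We also use the following consequence of Dudley's entropy bound and Borell's inequality.

**(G)** Let a centered Gaussian field be indexed by a subset of a square of side $\delta$, and let its increments have variance at most $\lambda^2$ times the distance. Then it has a continuous version, whose oscillation is w.h.p. at most $C\lambda\sqrt{\delta L}$.

**LEMMA 1.** *Let $(w_\alpha,\nu_\alpha)$, $0\le\alpha\le1$, be a measurable family of pairs of random vectors in $\mathbb R^d$. Suppose that the law of $w_\alpha$ is weakly continuous in $\alpha$, that $\int_0^1E|\nu_\alpha|^{3/2}d\alpha<\infty$, and that*

$$\frac d{d\alpha}Ef(w_\alpha)=E\langle\nu_\alpha,\nabla f(w_\alpha)\rangle,\qquad 0<\alpha<1,\quad f\in C_c^\infty . \tag{4.1}$$

*Then $w_0$ and $w_1$ can be coupled so that $\|\langle\theta,w_1-w_0\rangle\|_p\le\int_0^1\|\langle\theta,\nu_\alpha\rangle\|_p\,d\alpha$ for all $\theta$ and all $p\ge1$.*

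PROOF. The laws solve the continuity equation with velocity field $E(\nu_\alpha\mid w_\alpha=x)$. By Theorem 8.2.1 of Ambrosio, Gigli and Savaré (2008), a weakly continuous solution whose velocity is integrable to some power greater than 1 is the family of marginals of a random integral curve of that field. Apply the inequalities of Minkowski and Jensen along this curve. □

Notation introduced in the next two proofs is local to them.

PROOF OF PROPOSITION 1. Write $S=\sum\xi_i$ and $\Sigma=\operatorname{Cov}S$. Put $\Delta_i=\xi_i'-\xi_i$, where the $\xi_i'$ are independent copies. With an independent standard normal vector $\zeta$, let

$$w=w_\alpha=\alpha S+Q^{1/2}\zeta,\qquad Q=\varepsilon\Sigma+p\,\mathrm{Id},\qquad\varepsilon=1-\alpha^2 .$$

The laws of $w_1$ and $w_0$ are those of $S$ and $S'$ with independent $N(0,p\,\mathrm{Id})$ noise added. In a unit direction this noise has $L^p$ norm at most $p$. It therefore suffices to couple $w_0$ with $w_1$.

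Define

$$\Phi(x)=\langle x,\nabla f(w+\alpha x)-\nabla f(w)\rangle,\qquad\Phi_0(x)=\alpha\langle x,\nabla^2f(w)x\rangle .$$

Exchanging $\xi_i$ and $\xi_i'$ shows that $E\Phi(\Delta_i)=2E\langle\xi_i,\nabla f(w)\rangle$. Hence, with copies $\Delta_i^*$ of the $\Delta_i$ that are independent of $w$,

$$\frac d{d\alpha}Ef(w)=E\langle S,\nabla f(w)\rangle-\alpha E\operatorname{tr}[\Sigma\nabla^2f(w)]=\frac12\sum_iE[\Phi(\Delta_i)-\Phi_0(\Delta_i^*)]. \tag{4.2}$$

Let $\Pi_0$ be the spectral projection of $\Sigma$ for $[0,2)$, and let $\Pi_j$ be that for $[2^j,2^{j+1})$, $1\le j\le\log_2n$. They sum to the identity because $\|\Sigma\|\le n$. For $j\le\tau\le j+1$, put $\Theta_\tau=(j+1-\tau)\Pi_j+\sum_{k>j}\Pi_k$. Then

$$\Phi(x)=\sum_j\int_j^{j+1}\langle\Pi_jx,\nabla\Phi(\Theta_\tau x)\rangle\,d\tau, \tag{4.3}$$

and the same holds for $\Phi_0$.

Define the Hermite tensors by $e^{\langle\eta,\zeta\rangle-|\eta|^2/2}=\sum_k\langle\eta^{\otimes k},H_k(\zeta)\rangle/k!$. We have

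$$\nabla\Phi(x)=\nabla f(w+\alpha x)-\nabla f(w)+\alpha\nabla^2f(w+\alpha x)x .$$

Integrating over $\zeta$ alone and shifting it by $\eta=\alpha Q^{-1/2}x$ gives

$$E_\zeta\nabla\Phi(x)=E_\zeta[\Psi(\eta)\nabla f(w)],\qquad\Psi(\eta)=\sum_{k\ge1}\frac{k+1}{k!}\langle\eta^{\otimes k},H_k(\zeta)\rangle .$$

For $\Phi_0$ the same formula holds with only the first term, $2\langle\eta,\zeta\rangle$, of $\Psi$.

Let $E'$ denote expectation with $\zeta$ held fixed. By (4.2) and (4.3), equation (4.1) holds with $\langle\theta,\nu_\alpha\rangle=\frac12\sum_j\int_j^{j+1}(T_1+T_2)\,d\tau$, where

$$T_1=\sum_i\big\{\ell_i\Psi(\eta_i)-E'[\ell_i\Psi(\eta_i)]\big\},\qquad T_2=\sum_iE'\big[\ell_i\{\Psi(\eta_i)-2\langle\eta_i,\zeta\rangle\}\big],$$

with $\ell_i=\langle\theta,\Pi_j\Delta_i\rangle$ and $\eta_i=\alpha Q^{-1/2}\Theta_\tau\Delta_i$.

Put $\theta_j=|\Pi_j\theta|$, $q=\varepsilon2^j+p$ and $\Omega=\min(1/\varepsilon,n)$. Then $2^j/q\le\Omega$, and

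$$|\ell_i|\le2\theta_j,\qquad\sum_iE\ell_i^2\le2^{j+2}\theta_j^2,\qquad|\eta_i|\le\frac3{\sqrt q},\qquad\Big\|\sum_iE\eta_i\eta_i^{\mathsf T}\Big\|\le2\Omega. \tag{4.4}$$

Gaussian hypercontractivity gives $\|\langle T,H_k(\zeta)\rangle\|_p\le p^{k/2}\sqrt{k!}\,|T|$ for a symmetric $k$-tensor $T$. In particular, conditionally on $\eta_i$, we have $\|\Psi(\eta_i)\|_p\le C\sqrt{p/q}$.

To bound $T_1$, use symmetrization and Khintchine's inequality given $\zeta$, and then Minkowski's inequality given the $\Delta_i$. This yields

$$\|T_1\|_p\le C\sqrt p\,\sqrt{p/q}\;\Big\|\sum_i\ell_i^2\Big\|_{p/2}^{1/2}\le Cp\,\theta_j\sqrt{(2^j+p)/q}\le Cp\,\theta_j\Omega .$$

The middle step is Bernstein's inequality with (4.4).

To bound $T_2$, regard a $k$-tensor $T$ of norm 1 as a linear map on $\mathbb R^d$. Then $|\langle T,\eta^{\otimes k}\rangle|\le|\eta|^{k-1}|T\eta|$ and $\sum_iE|T\eta_i|^2\le2\Omega$. By Cauchy–Schwarz,

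$$\Big|\sum_iE\,\ell_i\eta_i^{\otimes k}\Big|\le C\,2^{j/2}\theta_j\sqrt\Omega\,(3/\sqrt q)^{k-1}.$$

Since $q\ge p$, it follows that

$$\|T_2\|_p\le C\,2^{j/2}\theta_j\sqrt\Omega\sum_{k\ge2}\frac{k+1}{\sqrt{k!}}\,p^{k/2}\Big(\frac3{\sqrt q}\Big)^{k-1}\le Cp\,\theta_j\Omega .$$

Finally, $\sum_j\theta_j\le C\sqrt L\,|\theta|$ and $\int_0^1\Omega\,d\alpha\le1+L$. Lemma 1 completes the proof. □

PROOF OF PROPOSITION 2. We remove the fluctuations of the clock one scale at a time. At each scale we condition on a blurred clock that reveals little about short increments of $W$. The blurring is the binary tree mechanism of Dwork, Naor, Pitassi and Rothblum (2010).

*Step 1: the clocks.* Only $W(0),\dots,W(K)$ enter the statement. We may therefore replace the bridges between integers, and the increments after $K$, by independent ones. Continuing $G$ as a constant, we may then assume that $K\le2n$ is a power of 2.

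Let $\Gamma$ be the vector of increments of $G$ over all dyadic subintervals of $(0,K]$ with integer endpoints. Write

$$\Gamma=\Gamma^0+\sum_l\operatorname{Cov}(\Gamma,\omega_l)\,\omega_l ,$$

so that $\Gamma^0$ is independent of $W$. On $L^2[0,\infty)$ define $Th=\sum_l\operatorname{Cov}(\Gamma,\omega_l)\int_{l-1}^lh$. Each unit interval lies in $1+\log_2K$ dyadic intervals, so the second hypothesis gives

$$|Th|\le C\lambda\sqrt L\,\|h\|_1. \tag{4.5}$$

For $m=1,2,4,\dots$, let $\Gamma^{(m)}=\Gamma+\lambda\sqrt m\,\zeta^{(m)}$, with independent standard normal vectors $\zeta^{(m)}$. Each $G_j$ is a sum of at most $1+\log_2K$ coordinates of $\Gamma$. Let $G_j^{(m)}$ be the same sum formed from $\Gamma^{(m)}$.

For $m\le K$, let $\varphi_m(u)-u$ interpolate linearly the values $G_j^{(m)}$ at the multiples of $m$, and be constant after $K$. For $m>K$, let $\varphi_m$ be the identity. By the first hypothesis, w.h.p.

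$$\max_{j\le K}|\varphi_m(j)-j-G_j|\le C\lambda L\sqrt m,\qquad\|\varphi_m'-1\|_\infty\le C\lambda L/\sqrt m. \tag{4.6}$$

Let $m_0\le C\lambda^2L^2$ be the first $m$ for which the last bound is at most $1/2$. For $m\ge m_0$, redefine $\varphi_m$ as the identity if its slope bound fails. Set

$$W_m=\big(W(\varphi_m^{-1}(j))\big)_{0\le j\le2K}.$$

We show that $W_m$ and $W_{2m}$ can be coupled so that w.h.p. all their coordinates differ by at most $C\lambda L^2$.

*Step 2: conditioning.* Let $\mathcal H$ be generated by $\Gamma^0$, $\Gamma^{(m)}$ and $\Gamma^{(2m)}$. Both clocks are $\mathcal H$-measurable. Given $\mathcal H$, the white noise $dW$ is Gaussian with covariance operator

$$A=(\mathrm{Id}+s^{-2}T^*T)^{-1},\qquad s^2=2\lambda^2m/3 .$$

Put $P=\mathrm{Id}-A$. Both $P$ and $PA^{-1}P$ are dominated by $s^{-2}T^*T$. Hence, by (4.5),

$$\langle Ph,h\rangle+\|A^{-1/2}Ph\|_2^2\le\frac{CL}m\|h\|_1^2,\qquad\|A^{-1/2}h\|_2^2\le\|h\|_2^2+\frac{CL}m\|h\|_1^2. \tag{4.7}$$

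The conditional mean $\bar W=E(W\mid\mathcal H)$ is linear on unit intervals and constant after $K$. By (4.7), its slopes are centered Gaussian variables of variance at most $CL/m$. So w.h.p. $\bar W$ has Lipschitz constant at most $CL/\sqrt m$.

Let $\psi=\varphi_m^{-1}\circ\varphi_{2m}$ and $g(u)=\psi(u)-u$. Then $g(0)=0$, and by (4.6), w.h.p.

$$\|g\|_\infty\le C\lambda L\sqrt m,\qquad\|g'\|_\infty\le C\lambda L/\sqrt m,\qquad\|\bar W\circ\psi-\bar W\|_\infty\le C\lambda L^2. \tag{4.8}$$

This event belongs to $\mathcal H$. Off it, replace $\psi$ by the identity. As $u$ runs through the points $\varphi_{2m}^{-1}(j)$, the values $W(u)$ form $W_{2m}$, and w.h.p. the values $W(\psi(u))$ form $W_m$.

*Step 3: comparing the covariances.* Write $1_u=\mathbf 1_{[0,u]}$ and $\delta_u=1_{\psi(u)}-1_u$. Let $\chi(x)=\min\{1,(1+x)^+/2\}$, so that $\chi(x)+\chi(-x)=1$. Define $h_u$ as the derivative of the function

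$$u'\mapsto g(u\wedge u')\,\chi\big((u'-u)/m\big).$$

Then $g(u\wedge u')=\langle h_u,1_{u'}\rangle+\langle h_{u'},1_u\rangle$. The function $h_u$ vanishes outside $[u-m,u+m]$ and is bounded by $C\lambda L/\sqrt m$. Therefore

$$\|h_u\|_2\le C\lambda L,\qquad\|h_u\|_1+\|\delta_u\|_1\le C\lambda L\sqrt m. \tag{4.9}$$

Expanding $A=\mathrm{Id}-P$, we find that the two conditional covariances differ by

$$\langle A1_{\psi(u)},1_{\psi(u')}\rangle-\langle A1_u,1_{u'}\rangle=k(u,u')+k(u',u), \tag{4.10}$$

where

$$k(u,u')=\langle h_u-\tfrac12P\delta_u,1_{u'}\rangle-\tfrac12\langle P\delta_u,1_{\psi(u')}\rangle .$$

Take independent isonormal processes $\zeta_0,\zeta_1$ on $L^2[0,\infty)$, independent of $\mathcal H$. At the points $u=\varphi_{2m}^{-1}(j)$, define

$$w_\alpha(u)=(1-\alpha)\bar W(u)+\alpha\bar W(\psi(u))+\sqrt{1-\alpha}\,\zeta_0(A^{1/2}1_u)+\sqrt\alpha\,\zeta_1(A^{1/2}1_{\psi(u)}),$$

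$$\nu_\alpha(u)=\bar W(\psi(u))-\bar W(u)+\frac{\zeta_0\big(A^{-1/2}(h_u-\frac12P\delta_u)\big)}{\sqrt{1-\alpha}}-\frac{\zeta_1(A^{-1/2}P\delta_u)}{2\sqrt\alpha}.$$

Given $\mathcal H$, we have $\operatorname{Cov}(\nu_\alpha(u),w_\alpha(u'))=k(u,u')$. By (4.10) and Gaussian integration by parts, (4.1) holds conditionally on $\mathcal H$, and hence unconditionally. By (4.7)–(4.9), every coordinate satisfies

$$\int_0^1\|\nu_\alpha(u)\|_p\,d\alpha\le C\lambda\big(L^2+\sqrt p\,L^{3/2}\big).$$

Lemma 1 with $p=CL$, Markov's inequality and a union bound give the coupling announced in Step 1.

*Step 4: conclusion.* Glue these at most $CL$ couplings, starting from $W_{m_0}$. For $m>K$, the vector $W_m$ is a Wiener process sampled at the integers. We thus obtain a Wiener process $W^*$ that is w.h.p. within $C\lambda L^3$ of $W_{m_0}$ at the integers.

Let $j'=\lfloor\varphi_{m_0}(j)\rfloor$. Then $|\varphi_{m_0}^{-1}(j')-j|\le2$, and $|j'-j-G_j|\le C\lambda^2L^2$ by (4.6). By (G), these two displacements change $W$ and $W^*$ by at most $C\lambda L^{3/2}$. □

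We return to the notation of Sections 1 and 3.

**LEMMA 2.** *Let $(\hat g_i,g_i)$ be one of the pairs*

$$(z_i-\bar Z,\ z_i-\mu),\quad\big((z_i-\bar Z)^2,\ (z_i-\mu)^2\big),\quad(V,\ \sigma^2),\quad\Big(\frac h{R\vee h},\ \frac h{\rho\vee h}\Big),$$

*all of which are bounded by 4. Put $\phi_i=J_ig_i$, and let $t<t'$.*

(i) *If $R(t,s)>0$, then $|\hat g_i(t',s)-\hat g_i(t,s)|\le C[1-R(t,s)/R(t',s)]$.*

(ii) $\sum_i\int|\phi_i(t',s)-\phi_i(t,s)|\,r_iy_i\,d\Lambda\le C[D(t')-D(t)]$.

(iii) *For $s\le c_i\wedge x^*$, the total variation of $\phi_i(\cdot,s)$ is at most $CL$.*

(iv) *W.h.p., $R\,(\hat g_i-g_i)^2\le CL$ for all $i,t,s$.*

PROOF. The weights at $t'$ are a mixture in which those at $t$ have proportion $R(t,s)/R(t',s)$. This proves (i) for the first three pairs, and the fourth is immediate. The same inequality holds for $g_i$ with $\rho$ in place of $R$.

Consequently the old subjects, as well as the new ones, contribute at most $C[\rho(t',s)-\rho(t,s)]$ to the integrand in (ii). For (iii), the inequality $1-1/x\le\log x$ bounds the variation by

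$$C+C\log\frac{\rho(\infty,s)}{r_iy_i(s)}\le CL .$$

For (iv), we first show that w.h.p., for $q=0,1,2$ and all $t,s$,

$$\Big|\sum_iJ_ir_i(Y_i-y_i)(1+z_i)^q\Big|\le C\big(\sqrt{L\rho}+L\big). \tag{4.11}$$

There are at most $n+1$ possible sets $\{i:J_i(t,s)=1\}$. For each, apply Bernstein's inequality at $s$ and $s+$, where $s$ runs through the at most $n+1$ points at which the nonincreasing function $\sum_iy_i$ passes an integer. Between these points that function changes by at most 1. Monotonicity then gives (4.11) for all $s$.

The case $q=0$ implies $\rho\le2R+CL$. It follows from (4.11) that $R|\hat g_i-g_i|\le C(\sqrt{LR}+L)$. This gives (iv) when $R\ge L$, and boundedness gives it when $R<L$. □

PROOF OF PROPOSITION 4. The measure $r_iy_i(u)\,d\Lambda(u)/y_i(s)$ on $[s,x^*]$ has mass at most 1. Hence $|\gamma_i|\le C$, and by Lemma 2(iii) the total variation of $\gamma_i(\cdot,s)$ is at most $CL$. Together with Lemma 2(ii) for the score, this proves the last assertion.

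For any functions $f_i$, the inequality of Jensen and Fubini's theorem give

$$\sum_i\int_0^{c_i\wedge x^*}\Big[\frac1{y_i(s)}\int_s^{x^*}f_i\,r_iy_i\,d\Lambda\Big]^2r_iy_i(s)\,d\Lambda(s)\le CL\sum_i\int f_i^2\,r_iy_i\,d\Lambda .$$

Take $f_i=J_i(z_i-\mu)^2$, and note that $\sigma^4\le\sigma^2$. This gives the first variance bound. For the second, take for $f_i$ the increment of the same function from $t$ to $t'$, and apply Lemma 2(ii) to both terms of (3.1). □

PROOF OF PROPOSITION 3. Let $D^*(x)=\sum_iEN_i(x)$. The functions $D$ and $D^*$ are continuous, nondecreasing and bounded by $n$. Take a power of two $K\in[n,2n)$ and grids

$$0=t_0\le\dots\le t_K=\infty,\qquad0=x_0\le\dots\le x_K=x^*<x_{K+1}=\infty,$$

such that $D$ and $D^*$, respectively, grow by at most 1 in each step.

Since $\sum_iJ_ir_iY_i(z_i-\bar Z)=0$, we may replace $dN_i$ by $dM_i$ in $U$. Thus $U$ and each $A_h$ have the form $\sum_i\int_0^xJ_i\hat g_i\,dM_i$.

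*Step 1: reduction to the grid.* For predictable $H_i\in[0,1]$, put $\Xi=\sum_i\int H_i\,dN_i$ and $\tilde\Xi=\sum_i\int H_ir_iY_i\,d\Lambda$. The exponential supermartingales of counting processes give $Ee^{\Xi-2\tilde\Xi}\le1$ and $Ee^{\tilde\Xi/2-\Xi}\le1$. So w.h.p.

$$\Xi\le2\tilde\Xi+CL,\qquad\tilde\Xi\le2\Xi+CL. \tag{4.12}$$

The number of deaths observed between $t_j$ and $t_{j+1}$ is a sum of independent indicators with mean at most 1. W.h.p. it is at most $CL$. Write $R_j=R(t_j,\cdot)$. By (4.12), $\int(R_{j+1}-R_j)\,d\Lambda\le CL$.

For $t_j\le t\le t_{j+1}$ and $Y_i(s)=1$, Lemma 2(i) bounds the change of $J_i\hat g_i$ from $t_j$ to $t$ by $CH_i$, where

$$H_i=J_i(t_{j+1},\cdot)-J_i(t_j,\cdot)+J_i(t_j,\cdot)\,(1-R_j/R_{j+1}).$$

Here $\sum_iH_ir_iY_i\le2(R_{j+1}-R_j)$, so (4.12) gives $\Xi+\tilde\Xi\le CL$. Thus $U$, $A_h$ and $I$ change by at most $CL$ within a calendar step. For an age step, use (4.12) in the same way with $H_i=\mathbf 1_{(x_l,x_{l+1}]}$.

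By Lemma 2(ii), the increments of $\mathbb U$ and $\mathbb A_h$ have variance at most

$$C\big(|D(t')-D(t)|+|D^*(x')-D^*(x)|\big).$$

Apply (G) in the coordinates $(D,D^*)$, using Proposition 4 for $\mathbb G$. All these fields have continuous versions, which w.h.p. oscillate by at most $CL$ on each cell.

Finally, $\sum_iJ_ir_iy_i(z_i-\mu)=0$ implies

$$\operatorname{Cov}\big(\mathbb U(t,\infty),\mathbb U(t',\infty)\big)=v(t),\qquad t\le t'. \tag{4.13}$$

In particular, $0\le v(t')-v(t)\le C[D(t')-D(t)]$. It therefore suffices to treat the grid points $(t_j,x_l)$, $j,l\le K$.

*Step 2: linearization.* For fixed $t$, the process $\sum_i\int_0^xJ_i(\hat g_i-g_i)\,dM_i$ is a martingale in $x$ with bounded jumps. By Lemma 2(iv), its predictable variation at $x^*$ is w.h.p. at most $CL\,\Lambda(x^*)\le CL^2$. The exponential martingale inequality [Shorack and Wellner (1986), page 899] bounds it by $CL^{3/2}$. So we may replace $\hat g_i$ by $g_i$.

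For the information, w.h.p.

$$I(t)=\sum_i\int_0^{x^*}J_iV\,dM_i+\sum_i\int_0^{x^*}J_i(z_i-\mu)^2r_iY_i\,d\Lambda-\int_0^{x^*}R\,(\bar Z-\mu)^2\,d\Lambda .$$

The last term is at most $CL^2$. In the first, we may replace $V$ by $\sigma^2$. In the second, insert the identity

$$Y_i(u)=y_i(u)-y_i(u)\int_{[0,u)}\frac{dM_i}{y_i},\qquad u\le c_i\wedge x^*,$$

and change the order of integration. Ages beyond $x^*$ contribute at most 1 to $v$. At the grid times we obtain, w.h.p.,

$$\Big|I(t)-v(t)-\sum_i\int_0^{x^*}\gamma_i(t,s)\,dM_i(s)\Big|\le CL^2 .$$

*Step 3: coupling.* We are left with at most $CL$ arrays of the form $\sum_i\int_0^{x_l}\phi_i(t_j,s)\,dM_i(s)$, one of which has $\phi_i=\gamma_i$. They vanish when $j=0$ or $l=0$.

Each kernel has variation at most $CL$ in $t$, and $M_i$ has variation at most $CL$ on $[0,x^*]$. So, for subject $i$ and one array, the absolute values of the double increments over all cells sum to at most $CL^2$.

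Let $\xi_i$ list the double increments of subject $i$ over all dyadic rectangles of the index set, in all the arrays. Each cell lies in $(1+\log_2K)^2$ such rectangles. Hence

$$|\xi_i|\le C\sqrt L\cdot L\cdot L^2=CL^{7/2}.$$

The $\xi_i$ are independent and centered. Each array entry is a sum of at most $(1+\log_2K)^2$ distinct coordinates of $\sum_i\xi_i$. It is therefore of the form $\langle\theta,\sum_i\xi_i\rangle$ with $|\theta|\le CL$.

Apply Proposition 1 with $p=CL$, followed by Markov's inequality and a union bound. W.h.p. all entries are within $CL^{7/2}\cdot L\cdot L^{5/2}=CL^7$ of Gaussian arrays with the same joint covariance. These have the law of the arrays obtained by replacing $M_i$ with $\mathbb M_i$. The gluing lemma supplies $B_1,\dots,B_n$. □

PROOF OF THEOREM 1. By (4.13), $\mathbb U(t,\infty)=W(v(t))$ for a standard Wiener process $W$, which we continue independently beyond $v(\infty)$. So (1.1) follows from Proposition 3.

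By Proposition 4, w.h.p. $|\mathbb G(t_j)|\le CL\sqrt{v(t_j)}$ at all grid times. Between them, $\mathbb G$ oscillates by at most $CL$. This gives the first part of (1.2). The second follows from (G) applied to $W$. □

PROOF OF THEOREM 2. If $R(t,x)\ge CL$, then $\rho(t,x)\ge R(t,x)/2$ by (4.11). Choose a power of two $h$ with $R(t,x)/4<h\le R(t,x)/2$. Both $R(t,\cdot)$ and $\rho(t,\cdot)$ are nonincreasing, so

$$\hat\Lambda(t,x)-\Lambda(x)=A_h(t,x)/h,\qquad\mathbb A(t,x)=\mathbb A_h(t,x)/h .$$

Proposition 3 now bounds the first term.

The observed deaths occur at distinct values of $R(t,\cdot)$. Since $0\le-\log(1-1/k)-1/k\le1/[k(k-1)]$, we have

$$0\le-\log[1-\hat F(t,x)]-\hat\Lambda(t,x)\le\frac1{R(t,x)-1}.$$

This bounds the second term. □

PROOF OF THEOREM 3. For integers $0\le j\le v(\infty)\le n$, let $s_j\in[0,\infty]$ be the first time at which $v=j$, and put $G_j=\mathbb G(s_j)$. By (1.3) and Proposition 4, the hypotheses of Proposition 2 hold with $\lambda=C\kappa L$. So w.h.p.

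$$\max_j|W(j)-W^*(j+G_j)|\le C\kappa L^4 .$$

If $\lfloor v(t)\rfloor=j$, then $0\le D(t)-D(s_j)\le2\kappa$. By Propositions 3 and 4 and (G), w.h.p. for all such $t$ and $j$,

$$|U(t)-W(j)|\le CL^7,\qquad|I(t)-j-G_j|\le C(L^7+\sqrt\kappa\,L).$$

By (G), the last displacement changes $W^*$ by at most $C(L^4+\kappa^{1/4}L)$. □

PROOF OF THE CLAIM. Let $F$ be uniform on $[0,1]$. At time 0 enter $n/4$ subjects with $z=1$ and $n/4$ with $z=-1$. At time 1 enter $n/2$ subjects with $z=0$.

Then $\mu\equiv0$ and $v(t)=n/2$ for $1\le t\le2$. By Theorem 1, w.h.p. $U$ oscillates by at most $CL^7$ on $[1,2]$. On the other hand, $\sigma^2(1,s)=1$ and $\sigma^2(2,s)=1/2$ for $0<s<1$. Thus $\gamma_i(2,s)-\gamma_i(1,s)=\pm1/2$, and

$$\operatorname{Var}[\mathbb G(2)-\mathbb G(1)]\sim n/4,\qquad\operatorname{Var}\mathbb G(1)\le Cn .$$

Let $\mathcal J$ be the interval with endpoints $n/2+\mathbb G(1)$ and $n/2+\mathbb G(2)$. By Proposition 3 and the continuity of $\mathbb G$, w.h.p. every point of $\mathcal J$ is within $CL^7$ of some $I(t)$, $1\le t\le2$. Hence, on the event in the Claim and apart from a probability tending to zero, $W_n$ oscillates by at most $3\delta n^{1/4}$ on $\mathcal J$.

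Given $\varepsilon>0$, choose $k$ so that, for large $n$ and with probability at least $1-\varepsilon$, the interval $\mathcal J$ contains one of the intervals

$$n/2+[l,l+1]\sqrt n/k,\qquad-k^2\le l<k^2 .$$

The increment of $W_n$ over each of them has variance $\sqrt n/k$. The probability that one of these increments is at most $3\delta n^{1/4}$ in absolute value is at most $6k^{5/2}\delta$. Let $\delta\downarrow0$ and then $\varepsilon\downarrow0$. □

## 5. Supplementary remarks

REMARK 1. Identity (4.13) is the familiar independent increments property of efficient scores [Scharfstein, Tsiatis and Robins (1997)]. Theorem 1 shows that this covariance identity governs the whole path, up to a polylogarithmic error, without any stability of the design.

REMARK 2. The proof of (1.1) uses only that the $r_i$ lie in $[e^{-b},e^b]$, and not their relation to the $z_i$. For bounded vector covariates of fixed dimension, one may therefore include an array for each coordinate in Step 3 of the proof of Proposition 3. The first bound in (1.1) then holds for the vector score, with a constant that also depends on the dimension.

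REMARK 3. We do not claim that the power 7 is optimal, and in the identically distributed settings of Csörgő (1996) his powers are smaller. The example in the Claim uses three covariate values. We do not know whether $\kappa$ can be removed from Theorem 3 when there are only two.

REMARK 4. The bounds are uniform in $t$, so they hold at any data-dependent time of analysis or termination. They do not cover designs in which entry, allocation or individual censoring is changed in response to observed outcomes.
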